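# Finite-sample behavior of iterative M-estimators for location started at the median

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We ask when the Newton-Raphson procedure for an M-estimator of location, started at the sample median and run with a fixed scale and no safeguard, converges for every sample. The scores considered are odd, bounded, nondecreasing, and concave on the positive half-line with finite slope at zero. Convergence always takes place if the derivative of the score is log-concave, as for the Huber and logistic scores. The estimating equation is then solved to accuracy $\varepsilon$ within $O(\log(n/\varepsilon))$ steps, whatever the data. For continuously differentiable scores and odd sample sizes we give a necessary and sufficient condition, which the pseudo-Huber and arctangent scores violate. For the Huber score we determine the worst-case number of steps up to a constant factor.

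**1. Introduction.** Given real observations $x_1,\dots,x_n$, an M-estimator of location (Huber (1964)) is a root of

$$\sum_{i=1}^n\psi(x_i-t)=0. \tag{1.1}$$

Klein and Yohai (1979) made the numerical method part of the definition. They considered the iteration

$$\theta_{j+1}=\theta_j+\sum_{i=1}^n\psi(x_i-\theta_j)\Big/\sum_{i=1}^n r(x_i-\theta_j) \tag{1.2}$$

and the estimator

$$\hat\theta_n=\begin{cases}\lim_j\theta_j&\text{if the iteration converges,}\\ \theta_0&\text{if it does not.}\end{cases} \tag{1.3}$$

The main cases are (i) Newton-Raphson, $r=\psi'$; (ii) reweighted means, $r(x)=\psi(x)/x$; and (iii) constant $r$. They proved that, under regularity and contraction conditions and with a consistent $\theta_0$, the second line of (1.3) is almost surely not used beyond a random sample size $n_0$. They suggested the sample median for $\theta_0$. Our question is whether, with this start, one can take $n_0=1$ and assume nothing about the data.

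For the monotone scores considered here, (ii), and (iii) with a large enough constant, decrease the objective function and converge from any start (Huber (1981)). Newton-Raphson is regarded as unsafe, because its denominator may be small (Maronna, Martin and Yohai (2006)). For the Huber score $\psi_k(x)=\max(-k,\min(x,k))$, finite termination has been obtained by adding a line search (Madsen and Nielsen (1990), Chen and Pınar (1998)), or by adding safeguards against cycling (Cominetti, Mascarenhas and Silva (2014), for a class of equations containing this one).

Two examples with $\psi_1$ show the difficulty.

(a) For the sample $-18,-2,0,0,0,2,4$, Newton-Raphson started at the mean alternates between $-2$ and $2$.

(b) Take three observations at $0$, $m$ at $1$ and $m-2$ at $-2$, and put $\psi_1'(\pm1)=0$. The median is $0$, the root is $2/(m+3)$, and $\theta_1=2/3$. Thus one step from the median multiplies the error by $m/3$, and for $m>3$ it increases the objective function.

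Nevertheless, Theorem 2.1 shows that the iteration started at the median never fails for a class of scores which includes $\psi_k$, $\tanh x$ and $2\Phi(x)-1$. For these scores (1.3) is a root of (1.1) for every $n$. The usual asymptotic theory therefore applies to it even under asymmetric distributions, where the median need not be a consistent start.

Theorem 2.2 gives the exact condition on a continuously differentiable score of the type considered, for odd $n$. It forces $\psi$ to approach its bound exponentially fast. Hence the guarantee is lost when $\psi_k$ is replaced by its common smooth substitute $x/\sqrt{1+x^2}$. Theorem 2.3 shows that for such scores the failure can persist as $n\to\infty$. Theorems 2.4 and 2.5 count the steps.

We use two ideas from earlier work. The first is that Newton's method on an interval converges unless two points can be thrown across each other. See Kahan (1979) and Thorlund-Petersen (2004), who characterized the functions for which the method converges from every start in an interval and showed that they include sums of an increasing convex and an increasing concave function. Lemma 2.4 is a version of this principle. By example (a), equation (1.1) does not have that global property, and our task is to find what the median start supplies in its place.

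The second idea is the trade-off between residual and slope which Radzik (1992) used for convex equations. Lemma 2.5 extends it to iterations which oscillate around the root. The slow samples of Theorem 2.5 are related to known worst cases for projection on a simplex (Condat (2016), Liu, Xie and Yang (2026)).

The positive results hold for all samples, so they also apply after division by any positive preliminary scale estimate. The counterexamples have a fixed scale, and we make no claim that they survive a particular choice of scale estimate and tuning constant. Redescending scores and simultaneous iteration of the scale are not treated.

**2.** Throughout, $\theta_0$ is the sample median, taken as the midpoint of the two central observations when $n$ is even. If some $\theta_j$ solves (1.1), the iteration stays there. We say that the iteration *succeeds* if it meets no zero denominator and converges to a root of (1.1).

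We use the following assumptions.

A.1 – $\psi$ is odd, continuous, nondecreasing, and concave on $[0,\infty)$. Both $c=\psi(\infty)$ and $\psi'(0)$ are finite and positive. We let $\psi'(x)$ denote the right derivative at $|x|$.

A.2 – $r$ is bounded and $r\ge\psi'$.

A.3 – $\psi(x)/c+\psi'(x)/\psi'(0)\ge1$ for all $x\ge0$.

For real $x$ and $d>0$ put

$$T(x)=c-\psi(x),\qquad T_d^{\pm}(x)=T(x)\pm d\,\psi'(x).$$

A.4 – For all $a\ge 0$, $b\ge0$ and $d>0$ such that both factors on the left are positive,

$$T_d^-(a)\,T_d^-(b-d)\le T_d^+(a+d)\,T_d^+(b). \tag{2.1}$$

We say that A.4 holds *strictly* if (2.1) is strict for all these $a,b,d$.

Assumption A.2 covers procedures (i) and (ii), and (iii) with a constant at least $\psi'(0)$. Assumption A.3 holds whenever $\psi'$ is log-concave. Indeed, then $\psi'(0)\psi'(x+y)\le\psi'(x)\psi'(y)$ for $x,y\ge0$, and integration in $y$ gives $\psi'(0)T(x)\le c\,\psi'(x)$.

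**Theorem 2.1.** *Assume* A.1, A.2 *and* A.3. *Then the iteration succeeds for every sample of every size.*

**Theorem 2.2.** *Assume* A.1.

(i) *Under* A.2 *and* A.4, *the iteration succeeds for every sample of odd size. If* A.4 *holds strictly, it succeeds for every sample.*

(ii) *If $\psi'$ is continuous and* A.4 *fails, there is a sample of odd size for which Newton-Raphson gives $\theta_2=\theta_0\ne\theta_1$.*

(iii) A.4 *implies that $T(x)\le c\exp(-x/K)$ for some $K>0$ and all $x\ge0$.*

Thus, for continuous $\psi'$, either Newton-Raphson succeeds on all samples of odd size or it has an exact cycle through the median, and (2.1) decides which.

**Theorem 2.3.** *Assume* A.1, *and let $\psi'$ be continuous with $\psi'(x)\sim Kx^{-1-\alpha}$ as $x\to\infty$, where $K,\alpha>0$. There is a distribution $F$, with a continuous and compactly supported density, with the following property. For i.i.d. observations from $F$, almost surely, the Newton-Raphson iterates satisfy $|\theta_j|\to\infty$ for all large $n$, and $\hat\theta_n$ converges to a point $t$ with $\int\psi(x-t)\,dF(x)\neq0$.*

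This covers $x/\sqrt{1+x^2}$, $\arctan x$ and $x/(1+|x|)$.

Let $\Delta$ be the distance from the median to the nearest observation, and put $\tau=T(\Delta)/c$ and $M=c/\psi'(0)$. For odd $n$ we have $\tau=1$. Lemma 2.1 shows that $\tau>0$ unless the median is already a root.

**Theorem 2.4.** *Assume* A.1 *and* A.3. *Let $r=\psi'$ and $0<\varepsilon\le1$. For every sample whose median is not a root:*

(i) *$|\theta_j-\hat\theta_n|\le\varepsilon M$ for all $j\ge12\log\dfrac{n}{\tau\varepsilon}+3$;*

(ii) *$\left|\sum_i\psi(x_i-\theta_j)\right|\le\varepsilon c$, either for $j=0$ or for all $j\ge36\log(n/\varepsilon)+3$.*

For Newton-Raphson with the Huber score, let $N(n,\varepsilon)$ be the least $j$ such that $|\theta_i-\hat\theta_n|\le\varepsilon k$ for all $i\ge j$ and all samples of size $n$.

**Theorem 2.5.** *Let $\psi=\psi_k$ and $r=\psi'$.*

(i) *For every sample, the root is reached exactly in at most $n$ steps, and for every integer $J\ge1$,*

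$$|\theta_j-\hat\theta_n|\le kn\left(\frac{\log n}{J}\right)^J\quad\text{for all } j\ge3J.$$

(ii) *For $n\ge16$ and $0<\varepsilon\le1/4$, with $\ell=\log(n/\varepsilon)$, the number $N(n,\varepsilon)$ lies between two positive absolute constant multiples of*

$$\min\left\{n,\ \frac{\ell}{\log(1+\ell/\log n)}\right\}. \tag{2.2}$$

After translating the data, measuring them in units of $M$ and dividing $\psi$ by $c$, we may suppose that $\theta_0=0$ and $c=\psi'(0)=1$. Put

$$g(t)=\sum_i\psi(x_i-t),\qquad f(t)=\sum_i\psi'(x_i-t).$$

Then $g(s)-g(t)=\int_s^tf$, and $f$ is lower semicontinuous. If $g(0)=0$ there is nothing to prove. Reflecting the data if necessary, we assume A.1 and $g(0)>0$ in all the lemmas.

On $[0,\infty)$ the function $T$ is convex, and $T(x)>0$ implies $\psi'(x)>0$. Hence, for $a\ge0$,

$$T_d^-(a)\le T(a+d)\le T_d^+(a+d), \tag{2.3}$$

and the second inequality is strict if $T_d^+(a+d)>0$.

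The proofs rest on five lemmas. The first expresses what is special about the median.

**Lemma 2.1.** *Fix $s\ge0$. Write $a_i=s-x_i$ for the observations $x_i\le s$, and $b_l=x_l-s$ for the others. Let $\kappa$ be the number of $a_i$ minus the number of $b_l$. Then, for $d\ge0$,*

$$g(s+d)=\sum T(a_i+d)-\sum T(b_l-d)-\kappa, \tag{2.4}$$

*and*

$$\kappa\ge0,\qquad \sum T(b_l)+\kappa\ \ge\ \tau\ \ge\ g(0)/n>0. \tag{2.5}$$

*Moreover, $g$ has a unique zero $t^*>0$, and $f>0$ on $[0,t^*]$.*

*Proof.* Identity (2.4) follows from the oddness of $\psi$. At least half of the observations are nonpositive, so $\kappa\ge0$. If $\kappa\ge1$, then $\kappa\ge\tau$. If $\kappa=0$, then $n$ is even and the upper central observation $\Delta$ exceeds $s$, so one of the terms $T(b_l)$ equals $T(\Delta-s)\ge\tau$. For $s=0$ all $a_i$ are at least $\Delta$, so $g(0)\le\sum T(a_i)\le n\tau$. This proves (2.5).

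If $g(s)\ge0$, then (2.4) and (2.5) give $T(a_i)>0$ for some $i$, whence $f(s)>0$. Since $g$ is nonincreasing and tends to $-n$, its zeros form a nonempty interval in $(0,\infty)$. As $f>0$ there, this interval is a point. ∎

From (2.4) we obtain

$$g(s)-d\,f(s)=\sum T_d^-(a_i)-\sum T_d^+(b_l)-\kappa, \tag{2.6}$$

$$g(s+d)+d\,f(s+d)=\sum T_d^+(a_i+d)-\sum T_d^-(b_l-d)-\kappa. \tag{2.7}$$

In particular, if $0\le s<t^*$ and $d=g(s)/f(s)$ is the Newton step at $s$, then (2.3), (2.5) and (2.6) give

$$\sum T(a_i+d)\ge\sum T_d^-(a_i)\ge\tau. \tag{2.8}$$

**Lemma 2.2.** *Assume* A.3. *Then*

$$\psi'(x)\ge T(|x|)\ge1-|x|\quad\text{for all }x, \tag{2.9}$$

*and* A.4 *holds strictly.*

*Proof.* The first inequality is A.3, and the second follows from $\psi'\le1$.

Let both factors on the left of (2.1) be positive. Since $T(a)\le\psi'(a)$, we have $d<1$. By (2.3), $0<T_d^-(a)<T_d^+(a+d)$.

On $[b-d,b]$ we have $\psi'\le\psi'(b-d)+\psi'(b)$. For $b\ge d$ this follows from monotonicity, and for $b<d$ the right side is at least $2-d>1$ by (2.9). Integration gives $T_d^-(b-d)\le T_d^+(b)$. Multiplying the two inequalities completes the proof. ∎

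**Lemma 2.3.** *Assume either that* A.4 *holds and $n$ is odd, or that* A.4 *holds strictly. Then there are no $s\ge0$ and $d>0$ such that*

$$g(s)\ge d\,f(s)\quad\text{and}\quad -g(s+d)\ge d\,f(s+d). \tag{2.10}$$

*Proof.* Suppose that (2.10) holds. Write the right sides of (2.6) and (2.7) as $U-U'-\kappa$ and $V-V'-\kappa$. Then

$$U\ge U'+\kappa>0,\qquad V'\ge V-\kappa.$$

By (2.3), $V\ge U>0$. Some term of $V$ is therefore positive, and (2.3) gives $V>U$. It follows that $V'>U-\kappa\ge0$.

Sum (2.1) over the pairs $(a_i,b_l)$ for which both factors on the left are positive. Such pairs exist because $U,V'>0$, and we obtain $UV'\le VU'$. Hence

$$U(V-\kappa)\le UV'\le VU'\le V(U-\kappa),$$

that is, $\kappa(V-U)\le0$. If $n$ is odd, then $\kappa\ge1$, a contradiction. If A.4 holds strictly, we get $\kappa(V-U)<0$, again a contradiction. ∎

Call an iterate *left* if it is smaller than $t^*$ and *right* if it is larger. A step from one kind to the other is a *crossing*.

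**Lemma 2.4.** *Assume* A.2, *and suppose that* (2.10) *never holds for $s\ge 0$, $d>0$.*

(a) *The iteration succeeds, the left iterates increase, and the right iterates decrease.*

(b) *If $r=\psi'$ and $f\ge\gamma>0$ between an iterate $y$ and $t^*$, then $y$ and all later iterates lie within $|g(y)|/\gamma$ of $t^*$.*

*Proof.* (a) For $0\le s<t^*<t$, say that $s$ reaches $t$ if $g(s)\ge(t-s)f(s)$, and that $t$ reaches $s$ if $-g(t)\ge(t-s)f(t)$. By hypothesis these cannot both happen. Since $r\ge\psi'$, if the step (1.2) from one of the two points lands at or beyond the other, then it reaches the other.

Suppose that $\theta_0,\dots,\theta_j$ are defined, differ from $t^*$, and are ordered as claimed.

If $\theta_j=t$ is right, let $s$ be the last left iterate. Its successor is at least $t$, so $s$ reaches $t$. Hence $0<-g(t)<(t-s)f(t)$. The denominator at $t$ is thus positive, and $s<\theta_{j+1}<t$.

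If $\theta_j=s$ is left, then $f(s)>0$ by Lemma 2.1, and $\theta_{j+1}>s$. The last right iterate $t$, if there is one, reaches $s$. So $s$ does not reach $t$, and $\theta_{j+1}<t$. This proves the ordering by induction.

Assume that $t^*$ is never hit. If there are finitely many crossings, the sequence is eventually monotone and bounded. Its steps tend to zero, so $g(\theta_j)\to0$ because $r$ is bounded.

Otherwise the left iterates increase to some $s\le t^*$ and the right iterates decrease to some $t\ge t^*$. Suppose that $d=t-s>0$. Every crossing has length at least $d$, so its starting point $y$ satisfies $|g(y)|\ge d\,f(y)$. Passing to the limit on each side, by lower semicontinuity of $f$, gives (2.10). Hence $s=t=t^*$.

(b) Let $y$ be left; the other case is symmetric. Later left iterates lie in $[y,t^*]$, and $t^*-y\le g(y)/\gamma$. A later right iterate is at most the successor of a left iterate $s\ge y$, and this successor is at most $t^*+g(y)/\gamma$. ∎

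**Lemma 2.5.** *Assume* A.3 *and $r=\psi'$. Let $I=[t_-,t_+]$ contain $t^*$ and all $\theta_j$ with $j\ge j_0$. Suppose that $f=u+v$ on $I$, with $u$ nonincreasing and $v$ nondecreasing, and that*

$$0<\gamma\le C(s,t):=v(s)+u(t)\le n\qquad\text{for all }s,t\in I.$$

*Put $\Lambda=\log(n/\gamma)$. Then, for integers $J\ge1$ and $j\ge j_0+3J$,*

$$|\theta_j-t^*|\le(n/\gamma)\,|I|\,(\Lambda/J)^J. \tag{2.11}$$

*Proof.* Lemma 2.4 applies, by Lemmas 2.2 and 2.3. We may assume that $t^*$ is not hit in the $3J$ steps following $j_0$. These steps then include $J$ from left to left, or $J$ from right to right, or $J+1$ crossings. On $I$ we have $f\ge\gamma$ and $|g|\le n|I|$.

Consider a step $s\to s'$ from left to left. Then $g(s)=(s'-s)f(s)$, and $f\ge u(s')+v(s)$ on $[s,s']$. Hence

$$\frac{g(s')}{g(s)}\le\frac{u(s)-u(s')}{f(s)}\le1-\frac{C(t_-,s')}{C(t_-,s)}\le\log\frac{C(t_-,s)}{C(t_-,s')}.$$

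The left iterates increase, so these logarithms have sum at most $\Lambda$. By the inequality of arithmetic and geometric means, the product of $J$ such ratios is at most $(\Lambda/J)^J$. Since $g$ decreases along the left iterates, after $J$ such steps we have $g\le n|I|(\Lambda/J)^J$. Lemma 2.4(b) now gives (2.11). Steps from right to right are treated in the same way, using $C(\cdot,t_+)$.

Now let $s\to t$ and $t'\to s'$ be consecutive crossings, with $s<s'<t^*<t'\le t$. Put $D=t'-s$ and $D'=t'-s'$. Then

$$Df(s)+D'f(t')\le g(s)-g(t')=\int_s^{t'}f\le Du(s)+(D-D')v(s')+D'v(t').$$

This simplifies to $D'\,C(s',t')\le D\,[v(s')-v(s)]$. Since $D\le t-s$ and $u(t')\ge u(t)$,

$$\frac{t'-s'}{t-s}\le1-\frac{C(s,t)}{C(s',t')}\le\log\frac{C(s',t')}{C(s,t)}. \tag{2.12}$$

Reflection exchanges $u$ and $v$, and gives (2.12) for consecutive crossings in the opposite order. The logarithms again have sum at most $\Lambda$. So crossing number $J+1$ has length at most $|I|(\Lambda/J)^J$. Its endpoints enclose $t^*$ and all later iterates, which proves (2.11). ∎

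*Proof of Theorem 2.1.* Apply Lemmas 2.2, 2.3 and 2.4(a). ∎

*Proof of Theorem 2.2.* Part (i) follows from Lemmas 2.3 and 2.4(a).

(ii) Let A.4 fail at $(a,b,d)$. If $b\ge d$, then (2.3) applied at $a$ and at $b-d$ would give (2.1). So $b<d$, and

$$T(b)\ge T(a+d)\ge T_d^-(a)>0.$$

Put $w=T_d^+(b)/T_d^-(a)>0$ and $G(t)=wT(a+t)-T(b-t)$. Then $G'(0)<0$, $G'(d)<0$, and

$$G(0)+d\,G'(0)=0,\qquad G(d)-d\,G'(d)=wT_d^+(a+d)-T_d^-(b-d)<0.$$

Thus Newton's method for $G$ sends $0$ to $d$, and $d$ to a negative number.

Take one observation at $0$, $\mu$ at each of $-a$ and $L$, and $\nu$ at each of $b$ and $-L$. The median is $0$. As $\nu\to\infty$, $\mu/\nu\to w$ and $L\to\infty$, we have $g/\nu\to G$ and $f/\nu\to-G'$ locally uniformly. So one of these samples, of size $2m+1$ say, has $g(0)>0$ and $\theta_2<0$.

Let $\Omega$ be the set of samples with

$$x_1,\dots,x_m\le0=x_{m+1}\le x_{m+2},\dots,x_{2m+1}\quad\text{and}\quad g(0)>0.$$

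On $\Omega$ we have $f(0)\ge1$ and $\theta_1>0$, and $f(\theta_1)>0$ by (2.8). Hence $\theta_2$ is continuous on $\Omega$.

Let $z_L\in\Omega$ consist of $m+1$ zeros and $m$ observations at $L$. Every point of $\Omega$ is joined to $z_L$, for all large $L$, by a segment along which no coordinate decreases. Such a segment stays in $\Omega$, so $\Omega$ is connected.

For $z_L$, as $L\to\infty$, we have $\theta_1\to y=m/(m+1)$. Since $\psi(y)\le y<1$,

$$g(\theta_1)\to m-(m+1)\psi(y)\ge0,\qquad f(\theta_1)\to(m+1)\psi'(y)>0.$$

So $\theta_2>0$ at $z_L$ for large $L$. By connectedness, $\theta_2=0$ at some point of $\Omega$.

(iii) We have $x\psi'(x)\le2T(x/2)\to0$ as $x\to\infty$. Thus $T_d^-(-d/2)\to2$ and $T_d^+(d/2)\to0$ as $d\to\infty$. Fix $d$ with $T_d^-(-d/2)>2T_d^+(d/2)$. If $T(a)>3d\,\psi'(a)$ for some $a\ge0$, then

$$T_d^+(a+d)<\tfrac43T(a)<2T_d^-(a),$$

and A.4 fails at $b=d/2$. Therefore $T\le3d\,\psi'$ on $[0,\infty)$, which integrates to $T(x)\le\exp(-x/(3d))$. ∎

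*Proof of Theorem 2.3.* Newton-Raphson is defined for any distribution by replacing sums with integrals. Put

$$y_0=\frac{1-2^{-\alpha}}{\alpha(1+2^{-1-\alpha})}\in(0,1),\qquad\beta=y_0/2.$$

Let $P_\lambda$ have mass $\eta$ at each of $\pm\beta\lambda$, and mass $\frac12-\eta$ at each of $-\lambda$ and $2\lambda$. Start at $0$. Since $T(x)\sim(K/\alpha)x^{-\alpha}$, as $\lambda\to\infty$ we have

$$\frac{\theta_1}{\lambda}\to y=\frac{(\frac12-\eta)(1-2^{-\alpha})/\alpha}{(\frac12-\eta)(1+2^{-1-\alpha})+2\eta\beta^{-1-\alpha}}.$$

Fix $\eta>0$ so small that $\beta<y<1$. The numerator of the second step tends to $-2\eta$, and its denominator is positive and $O(\lambda^{-1-\alpha})$. Hence $\theta_2/\lambda\to-\infty$.

Fix $\lambda$ so large that $\theta_1>0$, $\theta_2<-6\lambda$, and $\psi(x)\ge6x\psi'(x)$ for $x\ge3\lambda$. For any distribution on $[-3\lambda,3\lambda]$, the step from a point $t$ with $|t|\ge6\lambda$ has length at least $\psi(|t|/2)/\psi'(|t|/2)\ge3|t|$. It therefore at least doubles $|t|$.

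The functions $\psi$ and $\psi'$ are bounded and uniformly continuous, and $\psi'>0$. So $\theta_1$ and $\theta_2$ depend continuously on the starting point and on the distribution, in the weak topology. Choose $F$ with median $0$ and a continuous density that is positive exactly on $(-3\lambda,3\lambda)$, so close to $P_\lambda$ that still $\theta_1>0$ and $\theta_2<-6\lambda$.

Almost surely, the empirical distributions converge weakly to $F$ and the sample medians converge to $0$. So for all large $n$ we have $\theta_2<-6\lambda$, and the iteration diverges. Then $\hat\theta_n$ is the median and tends to $0$, whereas $\int\psi\,dF>0$. ∎

*Proof of Theorem 2.4.* By (2.4) and (2.9), $g(s)\le f(s)$ for $s\ge0$. So every step from a left iterate has length at most $1$.

We first follow the iteration up to its first crossing. For $0\le t\le t^*$ put

$$h(t)=\sum_{x_i\le0}\psi'(t-x_i),\qquad m(t)=\#\{i:0<x_i\le t\}.$$

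The function $h$ is nonincreasing. By (2.9), and (2.4) with $s=0$,

$$h(t)\ge g(t)+\sum_{x_l>0}T(x_l-t)+\kappa\ge\max\{g(t),\,m(t),\,\tau\}. \tag{2.13}$$

Here we used (2.5) and the fact that $T\ge1$ on $(-\infty,0]$.

Consider a step $s\to s'$ with $s<s'\le t^*$. Put $z=h(s')/h(s)\le1$ and $W=\sum_{x_i>s}\psi'(x_i-s)$. By (2.13),

$$f(s)\le h(s)+m(s)+W\le2h(s)+W.$$

For $x_i>s$, the mean of $\psi'(x_i-t)$ over $t\in[s,s']$ is at least $\psi'(x_i-s)/2$. This follows from monotonicity if $x_i\ge s'$. Otherwise the mean is at least $1/2$, by (2.9) and $s'-s\le1$.

So the mean of $f$ over $[s,s']$ is at least $h(s')+W/2\ge zf(s)/2$. Consequently $g(s')\le(1-z/2)g(s)$, and

$$g(s')h(s')\le z(1-z/2)\,g(s)h(s)\le\tfrac12\,g(s)h(s).$$

Since $g\le h\le n$, we conclude that

$$g(\theta_j)\le n2^{-j/2}\quad\text{as long as }\theta_0,\dots,\theta_j\le t^*. \tag{2.14}$$

Put $\ell=\log(n/(\tau\varepsilon))$ and $J=\lceil3\ell\rceil$. If there is no crossing in the first $J$ steps, then (2.14) gives $g(\theta_J)\le\tau\varepsilon$. Since $f\ge h\ge\tau$ on $[0,t^*]$, part (i) follows from Lemma 2.4(b).

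Otherwise the first crossing goes from $s=\theta_{j_0}$ to $t=s+d$, with $j_0<3\ell$ and $d\le1$. All later iterates lie in $I=[s,t]$. We split $f$ on $I$ as follows. A term $\psi'(x_i-y)$ goes into $u$ if $x_i\le s$, and into $v$ if $x_i\ge t$. If $s<x_i<t$, it is the sum of

$$u_i(y)=\psi'((y-x_i)_+)+\psi'(x_i-s)-1,\qquad v_i(y)=\psi'((x_i-y)_+)-\psi'(x_i-s).$$

Here $u_i$ is nonincreasing, $v_i$ is nondecreasing, $v_i\ge0$, and $u_i\ge1-d\ge0$ by (2.9). Also $\sup u_i+\sup v_i\le1$. Hence $C\le n$ and, by (2.9) and (2.8),

$$C\ge\sum\psi'(a_i+d)\ge\sum T(a_i+d)\ge\tau.$$

Lemma 2.5 applies with $\gamma=\tau$ and $\Lambda\le\ell$. From step $j_0+3J\le12\ell+3$ onwards, the error is at most $(n/\tau)3^{-J}\le\varepsilon$. This proves (i).

For (ii), suppose that $g(0)>\varepsilon$. Then $\tau>\varepsilon/n$ by (2.5). Apply (i) with $\varepsilon/n$ in place of $\varepsilon$, and use $|g(t)|\le n|t-t^*|$ and $n^2/(\tau\varepsilon)\le(n/\varepsilon)^3$. ∎

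*Proof of Theorem 2.5.* Our normalization gives $k=1$.

(i) For $0\le s\le1$ and $x_i\le0$ we have $T(s-x_i)=(1-s+x_i)_+\le(1-s)\psi'(s-x_i)$. Splitting the sample at $0$ in (2.4) and using (2.5), we get

$$g(s)-(1-s)f(s)\le-\tau<0.$$

Taking $s=1$ shows that $t^*<1$. Taking for $s$ a left iterate shows that its successor is smaller than $1$. By Lemma 2.4, $t^*$ and all iterates lie in an interval $I=[0,t_+]$ with $t_+<1$. On $I$ we have $f=u+v$, where

$$u(t)=\#\{i:t-1<x_i\le0\},\qquad v(t)=\#\{i:0<x_i<t+1\}.$$

Since $\tau>0$ we have $\Delta<1$. The observation at $\Delta$ is therefore counted by $u$ throughout $I$, or by $v$ throughout $I$. Thus $1\le C\le n$, and Lemma 2.5 gives the error bound.

As $t$ runs through $I$, each index enters or leaves $S(t)=\{i:|x_i-t|<1\}$ at most once, and one index never does. So $S(t)$ takes at most $n$ values. An index outside $S(t)$ contributes $1$ to $g(t)$ if $x_i>0$, and $-1$ otherwise. Hence the Newton successor of $t$ depends only on $S(t)$. It follows that $\theta_{i+1}=\theta_{j+1}$ for some $i<j\le n$. A convergent periodic sequence is constant, so $\theta_{i+1}=t^*$.

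(ii) Put $q=\ell/\log n\ge1$ and $y=4q/\log(1+q)$. Since $\log(1+q)\le\sqrt q$, we have $y\ge\sqrt{1+q}$, and so $y\log y\ge q$. For $J=\lceil y\log n\rceil$ the error bound in (i) is then at most $\varepsilon$. Thus $N(n,\varepsilon)\le\min(n,3J)$, which is the upper bound.

For the lower bound, let $w_0>\dots>w_J\ge2$ be any integers with $4w_0\le n$. Define $d_0,\dots,d_J>0$ by

$$\frac{d_{j+1}}{d_j}=\frac{w_j-w_{j+1}}{2w_{j+1}},\qquad\sum_{j=0}^Jd_j=\frac12,$$

and put $y_j=d_0+\dots+d_{j-1}$. Take the sample with

- two observations at $0$;
- $w_J-2$ observations at $-1/2$;
- $w_j-w_{j+1}$ observations at $y_j+d_j/2-1$, for $0\le j<J$;
- $w_0-1$ observations at $2$.

It has size $2w_0-1$, median $0$ and root $1/2$. For $j<J$, $f$ equals $w_j$ on the first half of $[y_j,y_{j+1})$ and $w_{j+1}$ on the second half. On $[y_J,1/2)$ it equals $w_J$. Backward induction gives $g(y_j)=w_jd_j$. Hence $\theta_j=y_j$ for $j\le J+1$.

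The iterates are unchanged if we duplicate the sample or add pairs of observations at $\pm2$. So they occur for a sample of size exactly $n$.

Suppose first that $q\le4$. Take $J=\lfloor\log_3(n/8)\rfloor$ and $w_j=2\cdot3^{J-j}$. All $d_j$ are equal, and the error at step $\lfloor J/2\rfloor$ exceeds $1/4$. So $N(n,\varepsilon)\ge\frac12\log_3(n/8)$. This suffices, because (2.2) is at most $6\log n$.

Suppose now that $q>4$. Put

$$m=\min(\lfloor q\rfloor,\lfloor n/8\rfloor)\ge2,\qquad B=\left\lfloor\log_2\frac n{4m}\right\rfloor\ge1.$$

The distinct integers $2^i(m+l)$, with $0\le i<B$ and $0\le l\le m$, form an increasing list of $mB+1$ numbers not exceeding $n/4$. Their relative increments lie between $1/(2m)$ and $1/m$. Let

$$J=\min\left\{mB,\ \left\lfloor\frac{\log(1/(4\varepsilon))}{\log(4m)}\right\rfloor\right\},$$

and let $w_J,\dots,w_0$ be the first $J+1$ numbers of the list. Then $1/(4m)\le d_{j+1}/d_j\le1/4$, so $d_0\ge3/8$. The error at step $J$ is $d_J\ge\frac38(4m)^{-J}>\varepsilon$. Therefore

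$$N(n,\varepsilon)\ge\min\left\{mB,\ \frac{\log(1/(4\varepsilon))}{\log(4m)}\right\}.$$

We have $\log(1/(4\varepsilon))=\ell-\log(4n)\ge\ell/2$ and $\log(4m)\le2\log(1+q)$. So the second term is at least $\ell/(4\log(1+q))$.

If $m=\lfloor n/8\rfloor$, the first term is at least $n/16$. Otherwise $m\ge q/2$. The numbers $\log(n/(4m))$ and $\log(4m)$ are at least $\log2$ and have sum $\log n$, so their product is at least $\frac13\log n$. Since $B\ge\frac12\log(n/(4m))$, we get $mB\ge\ell/(24\log(1+q))$. ∎

**Remark.** Let $p$ be an integer with $1\le p<n$. Consider the equation $\sum_i\psi(x_i-t)=c(n-2p)$, and start midway between the order statistics $x_{(p)}$ and $x_{(p+1)}$. Subtract the right side from $g$, and let $\Delta$ be half the gap between these two observations. Lemma 2.1 then holds with $\kappa=2(\#\{i:x_i\le s\}-p)$, and Theorems 2.1, 2.4 and 2.5(i) follow with the same proofs.

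For $\psi_{1/2}$, this equation determines the Euclidean projection on the capped simplex $\{y\in[0,1]^n:\sum y_i=n-p\}$. Ang et al. (2021) compute this projection by Newton's method from a different start, and assess the number of steps experimentally. With the present start, no safeguard is needed and the bounds of Theorem 2.5(i) hold for every input.

**References**

Ang, A., Ma, J., Liu, N., Huang, K. and Wang, Y. (2021). *Fast Projection onto the Capped Simplex with Applications to Sparse Regression in Bioinformatics*, Adv. Neural Inf. Process. Syst. **34**.

Chen, B. and Pınar, M. Ç. (1998). *On Newton's Method for Huber's Robust M-estimation Problems in Linear Regression*, BIT **38**, 674-684.

Cominetti, R., Mascarenhas, W. F. and Silva, P. J. S. (2014). *A Newton's Method for the Continuous Quadratic Knapsack Problem*, Math. Program. Comput. **6**, 151-169.

Condat, L. (2016). *Fast Projection onto the Simplex and the $\ell_1$ Ball*, Math. Program. **158**, 575-585.

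Huber, P. J. (1964). *Robust Estimation of a Location Parameter*, Ann. Math. Statist. **35**, 73-101.

Huber, P. J. (1981). *Robust Statistics*, Wiley.

Kahan, W. (1979). *No Period Two Implies Convergence, or Why Use Tangents When Secants Will Do?*, Memorandum UCB/ERL M79/61, Univ. of California, Berkeley.

Klein, R. and Yohai, V. J. (1979). *Asymptotic Behavior of Iterative M-estimators for Location*, Bol. Soc. Bras. Mat. **10**, 27-42.

Liu, Y.-J., Xie, P. and Yang, C. (2026). *Dynamic-Threshold Algorithms for the Continuous Quadratic Knapsack Problem: Reset Mechanisms and Complexity*, arXiv:2608.00740.

Madsen, K. and Nielsen, H. B. (1990). *Finite Algorithms for Robust Linear Regression*, BIT **30**, 682-699.

Maronna, R. A., Martin, R. D. and Yohai, V. J. (2006). *Robust Statistics: Theory and Methods*, Wiley.

Radzik, T. (1992). *Newton's Method for Fractional Combinatorial Optimization*, Proc. 33rd IEEE Symp. Found. Comput. Sci., 659-669.

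Thorlund-Petersen, L. (2004). *Global Convergence of Newton's Method on an Interval*, Math. Methods Oper. Res. **59**, 91-110.
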